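# A counting proof of the scenario bound for non-convex control design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Grammatico, Zhang, Margellos, Goulart and Lygeros bounds the violation probability of every point in the convex hull of finitely many scenario solutions. Its difficulty lies in the exact feasibility bound for one random convex program, which those authors quote. We give a short proof of the whole theorem, including that bound. An induction on the dimension partitions the subsamples of a finite sample into intervals, and a finite-difference identity counts them. No moment problem, padding of the support set or perturbation is needed, and degenerate programs and tie-break rules are covered. We also make explicit a side condition that the theorem inherits from the quoted bound, and without which it is false.

## I. Introduction

Control specifications that depend on uncertain data are often imposed as chance constraints, which may fail with a small prescribed probability. Such constraints are hard to evaluate. The scenario approach [1], [2] replaces them with finitely many sampled constraints, and asks how likely the resulting design is to violate a new one.

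For convex programs the sharp answer is a binomial tail, found by Campi and Garatti [3]. They treat fully supported programs through a moment problem, and reach the general case through ball-solutions and a perturbation of the constraints. Versions in which a smaller parameter, such as Helly's dimension, replaces the number of variables appear in [4], [5].

Grammatico et al. [6] extended the method to non-convex costs. They solve $M$ convex scenario programs and certify the entire convex hull of the solutions [6, Theorem 2]. For $M=1$ their theorem is the sharp convex bound itself, so a proof that quotes this bound leaves out most of the work.

Two recent papers of Calafiore clarify that bound. The first [7] contains the shortest proof known to us for nondegenerate programs, based on random marks and Hausdorff's moment theorem. The second [8] shows that the version with Helly's dimension can fail for degenerate programs.

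Our purpose is to prove the theorem of [6] from first principles. The contributions are the following.

- We handle degeneracy, ties and infeasibility by one short induction on the dimension, which uses neither Helly's theorem nor a perturbation.
- We obtain the binomial tail from one finite identity, with no separate step for programs that are not fully supported.
- We deduce the theorem with its original constants. The classical tools are the separation of a point from a polytope, Carathéodory's theorem and the law of large numbers.

Section II fixes the setting, Section III states the results, Section IV compares them with earlier work, and Section V concludes. The Appendices contain a counterexample to the unrestricted statement (A), the proofs (B) and the measurability details (C).

### Notation

We write $\mathbb Z[a,b]:=\{a,\dots,b\}$, and an $N$-set is a set with $N$ elements. The dimension of a convex set is that of its affine hull, with $\dim\varnothing=-1$. We set $\binom ab:=0$ unless $0\le b\le a$.

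## II. Technical background and problem statement

Let $(\Delta,\mathcal F,\mathbb P)$ be a probability space. The design problem is to minimize a possibly non-convex cost over $x\in\mathcal X\subset\mathbb R^n$, subject to $g(x,\delta)\le0$ holding with probability at least $1-\epsilon$. That cost plays no role below.

**Standing Assumption 1 (Regularity).** The set $\mathcal X$ is compact and convex, and $\mathcal C_1,\dots,\mathcal C_M\subseteq\mathbb R^n$ are closed and convex. The function $g:\mathbb R^n\times\Delta\to\mathbb R$ is measurable in $\delta$ and convex, hence continuous, in $x$. □

**Definition 1 (Probability of violation).** For $x\in\mathcal X$ and $\mathbb X\subseteq\mathcal X$, let
$$V(x):=\mathbb P(\{\delta\mid g(x,\delta)>0\}),\qquad V(\mathbb X):=\sup_{x\in\mathbb X}V(x),\qquad V(\varnothing):=0.\qquad\square$$

Given independent samples $\delta^{(1)},\dots,\delta^{(N)}$ with law $\mathbb P$ and vectors $c_1,\dots,c_M\in\mathbb R^n$, consider the programs
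$$\mathrm{SP}_k:\quad\min_{x\in\mathcal C_k\cap\mathcal X}c_k^\top x\quad\text{sub. to: }g(x,\delta^{(i)})\le0\quad\forall i\in\mathbb Z[1,N].\tag{1}$$
Let $x_k^\star$ be the optimizer, with $x_k^\star:=\varnothing$ if the program is infeasible. Let $\mathbb X_M$ be the convex hull of the optimizers that exist.

Ties are broken as in [1, Section 4.1], by minimizing further convex functions in succession. Appending the coordinates of $x$ does not change an optimizer that is already unique. So we may assume that each program lexicographically minimizes a finite list $f$ of real convex functions that ends with the coordinates.

Write $y\prec x$ if $f(y)$ is lexicographically smaller than $f(x)$, and call any relation of this form a *cost order*. It is a total order, and every nonempty compact set has a least point. Applying convexity to each component of $f$ shows that
$$\{y\mid y\prec x\}\ \text{ and }\ \{y\mid y\preceq x\}\ \text{ are convex for every }x.\tag{2}$$

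**Definition 2 (Support constraints and Helly's dimension).** Fix one program. For a finite set $S$ of indices, let $x_S$ be the optimizer when only the constraints in $S$ are enforced, with $x_S:=\varnothing$ if $S$ is infeasible. An index $i\in S$ is a *support constraint* of $S$ if $x_{S\setminus\{i\}}\ne x_S$. The set $S$ is *nondegenerate* if its support constraints alone yield $x_S$.

The program is *nondegenerate* if samples of every size are almost surely nondegenerate. Its *Helly's dimension* is the least almost sure bound on the number of support constraints that is valid at every sample size. □

### A. Known results on the scenario bound

Define
$$\Phi(\epsilon,\zeta,N):=\sum_{j=0}^{\zeta-1}\binom Nj\epsilon^j(1-\epsilon)^{N-j}.$$
The proof in [6] takes from [3], [4] the inequality
$$\mathbb P^N\big(V(x_k^\star)>\epsilon\big)\le\Phi(\epsilon,\zeta,N).\tag{3}$$

The statement in [6] asks only that $\zeta$ bound Helly's dimension. This is not sufficient, even for $M=1$; see [8, Section 1.1] and Appendix A. The classical settings for (3) are nondegenerate programs [4], [7, Corollary 4.6], and feasible programs in $\zeta$ variables [3]. We cover both, as well as programs that may be infeasible.

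**Assumption 1.** The integer $\zeta\ge1$ is such that each $\mathrm{SP}_k$ satisfies at least one of the following.

- (a) It is nondegenerate, with Helly's dimension at most $\zeta$.
- (b) It is almost surely feasible at every sample size, and $\dim(\mathcal C_k\cap\mathcal X)\le\zeta$.
- (c) $\dim(\mathcal C_k\cap\mathcal X)<\zeta$. □

Cases (b) and (c) allow arbitrary degeneracy and feasible sets without interior. For feasible programs, (b) contains both choices proposed in [6, Remark 2], namely $\zeta=n$ for $\mathcal C_k=\mathbb R^n$ and $\zeta=1$ for a line.

## III. Random convex programs: guarantees for the hull by counting

### A. Two deterministic statements

For finite sets $B\subseteq T$, the *tile* $[B,T]$ is the family $\{S\mid B\subseteq S\subseteq T\}$. A family of sets is *$r$-tiled* if it is a disjoint union, possibly empty, of tiles with $|B|\le r$. The first lemma tiles the fibers of the map $S\mapsto x_S$.

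**Lemma 1.** Let $D\subset\mathbb R^n$ be compact and convex with $\dim D\le d$. Let $\prec$ be a cost order, and let $g_i:\mathbb R^n\to\mathbb R$ be convex for each $i$ in a finite set $G\subset\mathbb Z$. For $S\subseteq G$, let $x_S$ be the least point of $\{x\in D\mid g_i(x)\le0\ \forall i\in S\}$, or $\varnothing$ if there is none.

- (i) For every $x\in D$, the fiber $\{S\mid x_S=x\}$ is $d$-tiled.
- (ii) The fiber $\{S\mid x_S=\varnothing\}$ is $(d+1)$-tiled.
- (iii) If every $S\subseteq G$ is nondegenerate with at most $\zeta$ support constraints, then every fiber is $\zeta$-tiled. □

The second lemma says that few $N$-sets can lie in tiles whose largest member is small.

**Lemma 2.** Let $1\le\zeta\le N\le H$ and $0\le L\le H$ be integers. Suppose that the subsets of $\mathbb Z[1,H]$ are partitioned into tiles $[B,T]$ with $|B|\le\zeta$. Then the number of $N$-sets lying in tiles with $|T|\le L$ is at most
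$$\sum_{j=0}^{\zeta-1}\binom{H-L}{j}\binom{L}{N-j}.\qquad\square$$

### B. Main results

Applying the lemmas to $H$ samples and letting $H\to\infty$ gives the bound for one program.

**Theorem 1.** Under Assumption 1, inequality (3) holds for all $k\in\mathbb Z[1,M]$, $N\ge1$ and $\epsilon\in(0,1)$. □

The theorem of [6] follows.

**Theorem 2.** Under Assumption 1, for all $N\ge1$ and $\epsilon\in(0,1)$,
$$\mathbb P^N\big(V(\mathbb X_M)>\epsilon\big)\le M\,\Phi\!\left(\frac{\epsilon}{\min\{n+1,M\}},\zeta,N\right).\tag{4}$$
□

## IV. Discussion and comparisons

### A. Comparison with the moment-based proofs

The passage from Theorem 1 to Theorem 2 is the argument of [6]. We only shorten it by working pointwise, without selecting a near-maximizer of $V$. The substance of the simplification is in Theorem 1.

For nondegenerate programs, the proof in [7] attaches a random mark to each sample and uses the marks to pad the support set to size $\zeta$. It then verifies that the padded rule has the required structure, computes all moments of its risk, and identifies a beta law. Lemma 2 needs no padding, because one test function serves all sizes $|B|\le\zeta$. The moment theorem is replaced by the law of large numbers.

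The larger gain concerns degenerate programs, which that proof does not cover. In [3], solutions are replaced by balls, the constraints are randomly translated, and the translation is removed in a limit. This requires feasible sets with nonempty interior. Here the two short steps of Lemma 1(i)–(ii) replace these constructions.

According to [8, Section 1.2], Zhang and Yang have already removed the interior assumption for programs with unique optimizers, so we do not claim that extension. We know their work only through that account and have not compared proofs.

### B. Comparison with the combinatorial approach

Counting the subsets of a finite family of constraints by their bases goes back to Clarkson [9] and to Gärtner and Welzl [10], who derive tail estimates from it. Lemma 1(iii) is the known link between nondegeneracy and partitions of the cube [11]. Identity (5) below is the linear extension of that basis count. The test function we insert is a discrete analogue of the dual solutions used by Campi and Garatti [12].

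The closest precedent we know for Lemma 1(i)–(ii) is Wegner's theorem that nerves of convex sets in $\mathbb R^d$ are $d$-collapsible [13]. It gives a tiling of the feasible subsets. We need a tiling of each fiber of a prescribed, possibly degenerate, cost order, and the induction supplies it directly.

### C. Programs outside Assumption 1

With no side condition, the bound survives if one term is added to $\Phi$. For one program this is due to Calafiore [8, Theorem 1]. It is not used in the proofs above, but for completeness Appendix B includes a proof by linear independence, in the manner of Alon and Kalai [14].

**Proposition 1.** Theorems 1 and 2 remain true if Assumption 1 also admits programs whose Helly's dimension is strictly less than $\zeta$. □

Hence every case of the printed statement that we omit involves a degenerate program with Helly's dimension exactly $\zeta$ that satisfies neither (b) nor (c). Appendix A shows that the statement is false for that class.

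## V. Conclusion

The guarantee for the convex hull of scenario solutions follows from one finite property: the subsamples that share an optimizer can be partitioned into tiles whose smallest members have at most $\zeta$ elements. Nondegeneracy gives this property immediately, and convexity gives it by induction on the dimension. A finite-difference identity then turns it into the binomial tail.

## Appendix A. Counterexample without a side condition

The failure of (3) under degeneracy was established in [8]. The following instance has the form (1). Take $n=3$, $M=1$, $\mathcal C_1=\mathbb R^3$,
$$\mathcal X=\{x\mid 0\le x_1,x_2\le x_3\le1\},\qquad c_1^\top x=x_1+x_2-3x_3.$$
Let $\delta=(j,s)$, where $s$ is uniform on $[0,1]$ and, independently, $j$ equals $0,1,2$ with probabilities $1-p,\ p/2,\ p/2$. Set $g(x,\delta):=0$ if $j=0$, and $g(x,\delta):=|x_j-sx_3|$ otherwise.

Each feasible set is the convex hull of the origin and its section at $x_3=1$. That section is a square, an axis-parallel segment, a point or empty. The optimizer is unique: it lies in the section if the section is nonempty, and is the origin otherwise. At most two constraints reproduce the feasible set, since two distinct constraints with the same $j\ne0$ already leave only the origin. So Helly's dimension is at most $2$.

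Every optimizer other than the origin has $V=p$. The section is nonempty if at most one sample has $j\ne0$, or if exactly two do and their values of $j$ differ. For $p>\epsilon$ and $N\ge2$, therefore,
$$\mathbb P^N\big(V(x_1^\star)>\epsilon\big)\ge\Phi(p,2,N)+\frac12\binom N2p^2(1-p)^{N-2}.$$
For $p$ close to $\epsilon$ this exceeds $\Phi(\epsilon,2,N)$, so (4) fails with $\zeta=2$. Restricting $\mathcal X$ to the square $x_3=1$ shows likewise that feasibility cannot be dropped from (b).

## Appendix B. Proofs

### Proof of Lemma 1

We prove (i) and (ii) by induction on $d\ge-1$, for all domains, cost orders and constraints at once. If $D=\varnothing$, then (i) is void and the infeasible sets form the tile $[\varnothing,G]$. This settles $d=-1$. Now let $D\ne\varnothing$ and assume (ii) for $d-1$.

*(i) Optimality is infeasibility in one dimension less.* Let $G_x:=\{i\in G\mid g_i(x)\le0\}$. Only subsets of $G_x$ can have optimizer $x$, and every $S\subseteq G_x$ satisfies $x_S\preceq x$. By (2), the polytope
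$$P:=\operatorname{conv}\{x_S\mid S\subseteq G_x,\ x_S\ne x\}$$
does not contain $x$. If $P$ is empty, the fiber is $[\varnothing,G_x]$. Otherwise, choose a hyperplane $\Pi$ that strictly separates $x$ from $P$, and put
$$D':=\Pi\cap\operatorname{conv}(P\cup\{x\})\subseteq D.$$
This set is compact and convex, and $\dim D'\le d-1$ because $x\in D\setminus\Pi$. By (2), all its points strictly precede $x$.

Let $S\subseteq G_x$. If $x_S=x$, then no point of $D'$ satisfies the constraints in $S$. If $x_S\ne x$, then the segment from $x$ to $x_S$ satisfies them and meets $D'$. Thus the fiber consists exactly of the subsets of $G_x$ that are infeasible over $D'$. By (ii) for $d-1$, it is $d$-tiled.

*(ii) The first constraint that destroys feasibility serves as a cost.* Classify the infeasible sets $S$ by the least $i\in S$ for which $\{j\in S\mid j\le i\}$ is infeasible. The class of $i$ consists of the sets $R\cup\{i\}\cup R'$ such that

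- $R\subseteq\{j\in G\mid j<i\}$ is feasible and $R\cup\{i\}$ is not;
- $R'\subseteq\{j\in G\mid j>i\}$ is arbitrary.

Consider the program over $D$ with constraints $j<i$ and a cost order whose first function is $g_i$. The condition on $R$ says exactly that its optimizer in this program exists and has $g_i>0$. So the admissible sets $R$ form a union of fibers, which is $d$-tiled by (i). Replace each of its tiles $[B,T]$ by
$$\big[\,B\cup\{i\},\ T\cup\{j\in G\mid j\ge i\}\,\big].$$
This shows that the class of $i$ is $(d+1)$-tiled, and completes the induction.

*(iii)* Take a nonempty fiber with value $x$. Let $T:=G_x$, or $T:=G$ if $x=\varnothing$. Every member of the fiber is a subset of $T$, and stays in the fiber when elements of $T$ are added. Let $B$ be the set of support constraints of $T$. If a member omits $i\in T$, then $T\setminus\{i\}$ is a member, so $i\notin B$. Hence the fiber is contained in $[B,T]$. By nondegeneracy $B$ is a member, so the fiber equals $[B,T]$. ∎

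### Proof of Lemma 2

Write $\nabla\xi(t):=\xi(t)-\xi(t-1)$. Every function $\xi:\mathbb Z[0,H]\to\mathbb R$ satisfies
$$\sum_{[B,T]}\nabla^{|B|}\xi(|T|)=\xi(H),\tag{5}$$
where the sum runs over the tiles. Indeed, for $\xi(t)=\binom tm$ the summand is $\binom{|T|-|B|}{m-|B|}$, the number of $m$-sets in the tile, so both sides count all $m$-sets. These functions, for $m\in\mathbb Z[0,H]$, form a basis because the matrix $\big(\binom tm\big)_{t,m}$ is triangular with unit diagonal.

Now let $\xi(t)$ be the number of $N$-sets in $\mathbb Z[1,t]$ with fewer than $\zeta$ elements greater than $L$. Then $\xi(H)$ is the claimed bound. For $t\le L$ we have $\xi(t)=\binom tN$, so each tile with $|T|\le L$ contributes to (5) exactly its number of $N$-sets.

It remains to see that no tile contributes a negative amount. Classifying the sets counted by $\xi(t)$ according to their $\zeta$-th largest element $s$ gives
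$$\xi(t)=\sum_{s=1}^{L}\binom{s-1}{N-\zeta}\binom{t-s}{\zeta-1}.$$
For $0\le b<\zeta$, Pascal's rule gives $\nabla^b\binom{t-s}{\zeta-1}=\binom{t-s-b}{\zeta-1-b}\ge0$. For $b=\zeta-1$ this is a nondecreasing step function of $t$, so the next difference is nonnegative too. Hence $\nabla^b\xi\ge0$ for all $b\le\zeta$. ∎

### Proof of Theorem 1

If $N<\zeta$, then $\Phi=1$. Otherwise fix $k$, extend the sample to $H\ge N$ independent samples, and put $L:=\lfloor(1-\epsilon)H\rfloor$. Call $S\subseteq\mathbb Z[1,H]$ *poor* if it is feasible and $x_S$ satisfies at most $L$ of the $H$ constraints.

By Assumption 1 and Lemma 1, almost surely every fiber of $S\mapsto x_S$ is $\zeta$-tiled. In case (a) use (iii), whose hypothesis holds almost surely for each of the finitely many subsamples. In case (b) use (i), and in case (c) use (i) and (ii).

If a poor set $S$ lies in the tile $[B,T]$, then $x_S=x_T$ satisfies all constraints in $T$, so $|T|\le L$. Lemma 2 thus bounds the number of poor $N$-sets almost surely. All $N$-sets are equally likely to be poor, whence
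$$\mathbb P^H\big(\mathbb Z[1,N]\text{ is poor}\big)\le\sum_{j=0}^{\zeta-1}\frac{\binom{H-L}{j}\binom L{N-j}}{\binom HN}\ \xrightarrow[H\to\infty]{}\ \Phi(\epsilon,\zeta,N).\tag{6}$$

Condition on the first $N$ samples, and suppose that $V(x_k^\star)>\epsilon$. By the law of large numbers, the fraction of the $H$ constraints that $x_k^\star$ satisfies tends to $1-V(x_k^\star)<1-\epsilon$. So the conditional probability that $\mathbb Z[1,N]$ is poor tends to $1$. By Fatou's lemma, the lower limit of the left side of (6) is at least $\mathbb P^N(V(x_k^\star)>\epsilon)$. ∎

### Proof of Theorem 2

Let $r:=\min\{n+1,M\}$. By Carathéodory's theorem, each $y\in\mathbb X_M$ is a convex combination of at most $r$ of the optimizers. By convexity, a constraint violated by $y$ is violated by one of these. Hence $V(\mathbb X_M)\le r\max_kV(x_k^\star)$, which also holds when $\mathbb X_M$ is empty. Theorem 1 gives
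$$\mathbb P^N\big(V(\mathbb X_M)>\epsilon\big)\le\sum_{k=1}^M\mathbb P^N\big(V(x_k^\star)>\epsilon/r\big)\le M\,\Phi(\epsilon/r,\zeta,N).\qquad∎$$

### Proof of Proposition 1

Only the count leading to (6) changes. Almost surely, every subsample has a subset of size less than $\zeta$ with the same optimizer, because a minimal such subset consists of its own support constraints.

Let $Y$ be the set of all orderings $y=(y_1,\dots,y_N)$ of poor $N$-sets, and write $x_y$ for the optimizer. For $y\in Y$, choose fewer than $\zeta$ positions whose constraints yield $x_y$. Put $A_j:=\mathbb Z[1,H]$ at these positions. At the others, let $A_j$ be the set of constraints that $x_y$ satisfies. Define
$$p_y(z):=\prod_{j=1}^N\ \prod_{h\in A_j\setminus\{y_j\}}(z_j-h),$$
so that $p_y(y)\ne0$.

If $z\in Y$ and $p_y(z)\ne0$, then $z$ agrees with $y$ at the chosen positions, so $x_z\succeq x_y$. If moreover $x_z=x_y$, then $z_j\in A_j$ for all $j$, which forces $z=y$. The matrix $(p_y(z))$ is therefore triangular when $Y$ is sorted by cost, and the $p_y$ are linearly independent.

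Their monomials have all exponents below $H$, and fewer than $\zeta$ exponents that are at least $L$. Counting such monomials gives $|Y|\le H^N\Phi(1-L/H,\zeta,N)$. After division by $N!\binom HN$, this bound has the same limit as (6). ∎

## Appendix C. Measurability

The tilings serve only to prove a pointwise inequality, so they need not be chosen measurably.

For the optimizers we use two standard facts [15, Proposition 14.33 and Theorem 14.37]. First, the sublevel sets of a function that is continuous in $x$ and measurable in the sample form a closed-valued measurable mapping. Second, the minimizers of a continuous function over such a mapping form another one. Applying the second fact successively to the components of $f$ shows that each $x_S$ is measurable on the measurable event that $S$ is feasible.

Finally, $V$ is lower semicontinuous, by Fatou's lemma and the continuity of $g(\cdot,\delta)$. Hence $V(\mathbb X_M)$ equals the supremum of $V$ over the countably many rational convex combinations of the optimizers, and is measurable.
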